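# A Direct Proof of the Subdifferential Inclusions for the Optimal Value of an Approximately Well-posed Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Theorem 1 of G.E. Ivanov [1]. For a lower semicontinuous objective on a product of Banach spaces, this theorem bounds the Fréchet ε-subdifferentials of the optimal value and, under approximate well-posedness, its limiting subdifferential. The proof quotes no variational principle or calculus rule. It rests on one recursive inequality, which is first summed and then passed to the limit.

## Parametrized optimization problem

Throughout, $X$ and $P$ are real Banach spaces and $h:X\times P\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. For a parameter $p\in P$, the problem $\mathcal P_h$ is to minimize $h(\cdot,p)$ on $X$. Its *optimal value* is

$$h_{\inf}(p)=\inf_{x\in X}h(x,p)\in[-\infty,+\infty].$$

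A *solution* at $p$ is a point $x$ with $h(x,p)=h_{\inf}(p)\in\mathbb R$. A sequence $\{u_j\}$ is *minimizing* at $p$ if $h(u_j,p)\to h_{\inf}(p)$.

## Infimal convolution problem

For lower semicontinuous $f,g:X\to\mathbb R\cup\{+\infty\}$, we write $\mathcal P_{f,g}$ for the problem with $P=X$ and $h(x,p)=f(x)+g(p-x)$. Its optimal value is the *infimal convolution* $f\Box g$.

## Well-posedness

Suppose that $x_0$ is the only solution at $p_0$, and put

$$\Delta(p)=\inf\Big\{\liminf_{j\to\infty}\|u_j-x_0\| :\ \{u_j\}\text{ is minimizing at }p\Big\}.$$

Following [1], we then call $\mathcal P_h$ *approximately well-posed* (AWP) at $p_0$ if $h_{\inf}$ is finite near $p_0$ and $\Delta(p)\to0$ as $p\to p_0$. Solutions at $p\ne p_0$ need not exist, and this is the difficulty in Theorem 1.

## Subdifferentials

Let $\varphi$ be an extended real-valued function on a normed space $Y$, finite at $y_0$, and let $\varepsilon\ge0$. The *Fréchet ε-subdifferential* $\partial^{F,\varepsilon}\varphi(y_0)$ consists of those $y^*\in Y^*$ such that, for every $\eta>0$,

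$$\langle y^*,y-y_0\rangle\le\varphi(y)-\varphi(y_0)+(\varepsilon+\eta)\|y-y_0\|\quad\text{for all }y\text{ near }y_0 .$$

The *Mordukhovich limiting subdifferential* $\partial^L\varphi(y_0)$ consists of the weak-star limits of sequences $y_k^*\in\partial^{F,\varepsilon_k}\varphi(y_k)$ with $\varepsilon_k\downarrow0$, $y_k\to y_0$ and $\varphi(y_k)\to\varphi(y_0)$.

On $X\times P$ we use the norm $\|(x,p)\|=\max\{\|x\|,\|p\|\}$. Passing to the sum or Euclidean product norm enlarges $\partial^{F,\varepsilon}h$ and does not change $\partial^Lh$, so Theorem 1 holds for those norms too.

## Main results

**Theorem 1** ([1]). *Let $X,P$ be Banach spaces, let $h$ be lower semicontinuous, and let $x_0$ solve $\mathcal P_h$ at $p_0$.*

(a) *For every $\varepsilon\ge0$,*
$$\{0\}\times\partial^{F,\varepsilon}h_{\inf}(p_0)\subset\partial^{F,\varepsilon}h(x_0,p_0).$$

(b) *If $\mathcal P_h$ is AWP at $p_0$, then*
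$$\{0\}\times\partial^{L}h_{\inf}(p_0)\subset\partial^{L}h(x_0,p_0).$$

The talk [1] states this without proof, as an extension of results of L. Thibault [3], of H. Van Ngai, D. The Luc and M. Théra [4], and of H. Van Ngai and J.-P. Penot [5]. Remarks 1 and 2 relate the argument below to earlier ones.

**Proof.** Part (a) is immediate from the inequalities

$$h_{\inf}(p)-h_{\inf}(p_0)\le h(x,p)-h(x_0,p_0),\qquad \|p-p_0\|\le\|(x,p)-(x_0,p_0)\|.$$

For (b), let $p^*\in\partial^Lh_{\inf}(p_0)$, with $p_k^*\in\partial^{F,\varepsilon_k}h_{\inf}(p_k)$ as in the definition. Fix $k$ large enough that $\Delta(p_k)<\infty$. Put $\lambda=\varepsilon_k+1/k$ and

$$H(x,p)=h(x,p)-h_{\inf}(p_k)-\langle p_k^*,p-p_k\rangle .$$

Since $h(x,p)\ge h_{\inf}(p)$, for all small $r>0$ we have $H\ge-(\varepsilon_k+\frac1{2k})r$ on the closed strip $S=\{(x,p):\|p-p_k\|\le r\}$. Fix such an $r$ with $(1+\lambda+\|p_k^*\|)r\le1/k$. As $\inf_xH(x,p_k)=0$, the number $m=\inf_SH$ satisfies

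$$-\lambda r<m\le0 .$$

Put $\sigma=(m+\lambda r)/3>0$. By the definition of $\Delta$, there is a point $z_0=(u,p_k)$ with $H(z_0)<\sigma$ and $\|u-x_0\|<\Delta(p_k)+1/k$.

For $n=0,1,\dots$, let $z_{n+1}\in S$ minimize $H+\lambda\|\cdot-z_n\|$ on $S$ to within $2^{-n}\sigma$. This is possible because the infimum is finite. Thus every $H(z_n)$ is finite, and

$$H(z_{n+1})+\lambda\|z_{n+1}-z_n\|\le H(z)+\lambda\|z-z_n\|+2^{-n}\sigma\qquad\text{for all }z\in S.\tag{1}$$

*First, take $z=z_n$ in* (1) *and sum.* For every $N$,

$$H(z_N)+\lambda\sum_{n<N}\|z_{n+1}-z_n\|\le H(z_0)+2\sigma .$$

Since $H(z_N)\ge m$, the series converges, so $z_n$ tends to a point $w=(x_k,q_k)\in S$. Lower semicontinuity gives

$$H(w)+\lambda\|w-z_0\|\le H(z_0)+2\sigma<m+\lambda r.\tag{2}$$

Together with $H(w)\ge m$ and $-\lambda r<m\le 0$, this yields $\|w-z_0\|<r$ and $|H(w)|<\lambda r$. Hence $w$ is an interior point of $S$, and

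$$\|x_k-x_0\|<\Delta(p_k)+\frac2k,\qquad\|q_k-p_k\|<\frac1k,\qquad|h(x_k,q_k)-h_{\inf}(p_k)|<\frac1k.\tag{3}$$

*Second, fix $z\in S$ in* (1) *and let $n\to\infty$.* Lower semicontinuity gives $H(w)\le H(z)+\lambda\|z-w\|$, that is,

$$\langle(0,p_k^*),z-w\rangle\le h(z)-h(w)+\lambda\|z-w\| .$$

Since $S$ is a neighbourhood of $w$,

$$(0,p_k^*)\in\partial^{F,\,\varepsilon_k+1/k}\,h(x_k,q_k).\tag{4}$$

Now let $k\to\infty$. By AWP, $\Delta(p_k)\to0$. So (3) gives $(x_k,q_k)\to(x_0,p_0)$ and $h(x_k,q_k)\to h_{\inf}(p_0)=h(x_0,p_0)$. By (4), $(0,p^*)\in\partial^Lh(x_0,p_0)$. ∎

**Remark 1.** The usual treatment of unattained infima can be seen, for infimal convolutions, in N.M. Nam and D.V. Cuong [6, Lemmas 5.3, 5.4 and Theorem 5.5]. One adds a multiple of the norm and a constant to make the tilted function nonnegative. One then applies the variational principle of I. Ekeland [7] with a second slope and a second radius, and removes the added term by the triangle inequality. The principle needs its own proof, normally by a partial order and a maximal element or nested closed sets.

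The proof above has no added norm term to remove, and it works with one slope $\lambda$ and one radius $r$. It needs no order and no nested sets, because (1) already holds for every $z\in S$. The single estimate (2) controls both the position of $w$ and the value $h(w)$. This comparison is with the scheme of [6]; I have not been able to consult the proofs in the journal paper [2] associated with the talk.

**Remark 2.** The underlying ideas are classical. The point $w$ is an Ekeland point of $H$ on $S$, and the two uses of (1) prove the non-strict form of his principle in the case needed. I claim no priority for this way of obtaining such a point. The recursion is the proximal point method with summable errors (R.T. Rockafellar [8]), with the distance in place of its square. Successive approximate minimization of penalized functions also underlies the principle of J.M. Borwein and D. Preiss [9]. Deducing a small slope nearby from a lower bound at a single radius is familiar from A.Y. Kruger's weak stationarity [10].

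**Remark 3.** Completeness was used only for the convergence of $\{z_n\}$. No proof can dispense with it, as the following example shows.

Let $X$ be the space of finitely supported sequences $x=(\xi_i)_{i\ge1}$ with the supremum norm and unit vectors $e_i$. Let $P=\mathbb R$ and

$$h(x,p)=\begin{cases}-\sum_i\sqrt{|\xi_i|},&\text{if }|\xi_i|\le4^{-i}p^2\text{ for all }i,\\ +\infty,&\text{otherwise.}\end{cases}$$

The domain of $h$ is closed, and the series converges uniformly on its bounded subsets, so $h$ is lower semicontinuous. We have $h_{\inf}(p)=-|p|$, the only solution at $p_0=0$ is $x_0=0$, and $\Delta(p)\le p^2$. Thus the problem is AWP at $0$, and $1\in\partial^Lh_{\inf}(0)$.

At a point $(x,p)$ of the domain with $p\ne0$, choose $i$ with $\xi_i=0$. Then $h(x+te_i,p)-h(x,p)=-\sqrt t$ for small $t>0$, so every $\partial^{F,\varepsilon}h(x,p)$ is empty. The only other point of the domain is $(0,0)$. There, add the subgradient inequalities for the two points $(t^2e_1/4,\pm t)$, at which $h=-t/2$. Dividing by $t$ and letting $t\downarrow0$ shows that $\partial^{F,\varepsilon}h(0,0)$ is empty for $\varepsilon<1/2$. Hence $\partial^Lh(0,0)=\emptyset$, and (b) fails in this incomplete space.

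**Corollary 1** ([1]). *Let $f,g$ be lower semicontinuous on a Banach space $X$, and let $x_0$ solve $\mathcal P_{f,g}$ at $p_0$. For every $\varepsilon\ge0$,*

$$\partial^{F,\varepsilon}(f\Box g)(p_0)\subset\partial^{F,\varepsilon}f(x_0)\cap\partial^{F,\varepsilon}g(p_0-x_0).$$

*When $\mathcal P_{f,g}$ is AWP at $p_0$, also*

$$\partial^{L}(f\Box g)(p_0)\subset\partial^{L}f(x_0)\cap\partial^{L}g(p_0-x_0).$$

**Proof.** Let $h(x,p)=f(x)+g(p-x)$. Testing with the increments $(v,v)$ and $(0,v)$, both of norm $\|v\|$, shows that

$$(0,p^*)\in\partial^{F,\varepsilon}h(x,p)\ \Longrightarrow\ p^*\in\partial^{F,\varepsilon}f(x)\cap\partial^{F,\varepsilon}g(p-x).\tag{5}$$

With Theorem 1(a), this gives the first inclusion.

For the second, take the points $(x_k,q_k)$ constructed in the proof of Theorem 1(b). They satisfy $f(x_k)+g(q_k-x_k)\to f(x_0)+g(p_0-x_0)\in\mathbb R$. Since $f$ and $g$ are lower semicontinuous, it follows that $f(x_k)\to f(x_0)$ and $g(q_k-x_k)\to g(p_0-x_0)$. Now apply (5) to (4) and let $k\to\infty$. ∎

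## Bibliography

[1] G.E. Ivanov, Well-posedness and subdifferential calculus of optimal value and infimal convolution, slides of a talk.

[2] G.E. Ivanov, L. Thibault, Well-posedness and subdifferentials of optimal value and infimal convolution, Set-Valued Var. Anal. 27 (2019), 841–861.

[3] L. Thibault, On subdifferentials of optimal value functions, SIAM J. Control Optim. 29 (1991), 1019–1036.

[4] H. Van Ngai, D. The Luc, M. Théra, Extensions of Fréchet ε-subdifferential calculus and applications, J. Math. Anal. Appl. 268 (2002), 266–290.

[5] H. Van Ngai, J.-P. Penot, Subdifferentiation of regularized functions, Set-Valued Var. Anal. 24 (2016), 167–189.

[6] N.M. Nam, D.V. Cuong, Generalized differentiation and characterizations for differentiability of infimal convolutions, arXiv:1404.0787 (2014).

[7] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

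[8] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877–898.

[9] J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517–527.

[10] A.Y. Kruger, Weak stationarity: eliminating the gap between necessary and sufficient conditions, Optimization 53 (2004), 147–164.
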